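# GLOBAL MINIMIZATION OF CURVED NONSMOOTH FUNCTIONS BY A DFP METHOD WITH GLOBAL LINE SEARCHES AND SMALL BOUNDED PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

Convergence proofs for randomly perturbed descent rely on the perturbation jumping close to a global minimizer, and make no use of the metric. We ask whether the metric can do this work instead. We study the Davidon–Fletcher–Powell (DFP) method with one gradient per iteration, taken at a random point near the iterate. The curvature product is replaced by its absolute value, and the line search is global across the initial level set, up to a vanishing penalty. For locally Lipschitz functions with a compact level set that satisfy a quantitative nonflatness condition, we prove almost sure convergence of the values to the global minimum. This holds even for bounded perturbations whose radius decays like a small power of the iteration number. For nondegenerate piecewise smooth functions, every power below 1/2 is allowed with a suitable penalty, and the failure probability decays exponentially. No metric with a fixed bound on its condition number has these properties.

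**Keywords:** global optimization, nonsmooth optimization, variable metric method, DFP update, stochastic perturbation

## 1. Introduction

Objectives built from maxima, minima and absolute values arise in data fitting, design and exact penalization. They lead to the problem of finding

$$l^*=\min_E f,\qquad E=\mathbb R^n, \tag{1}$$

where $f$ is locally Lipschitz but neither smooth nor convex. A descent method for (1) may stall at a kink or at a local minimizer.

Following Pogu and Souza de Cursi (1994), El Mouatasim *et al.* (2006) add a random vector $\xi_kZ_k$ to each step of a variable metric method and keep the best point. They obtain convergence to $l^*$ for Gaussian $Z_k$ and $\xi_k=\sqrt{a/\ln(k+d)}$, with $a$ large enough. Their scheme has a normalized direction and an optimal step on a long interval, and their first example of a metric is the DFP update (Fletcher and Powell, 1963). Yet their argument uses the descent step only through its monotonicity and a bound on its length. Every escape is credited to the Gaussian tail.

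This raises a question. *Can the variable metric turn perturbations that are far too small to leave a basin into global convergence?* We show that it can. Consider the iteration

$$p_k=x_k+\xi_kZ_k,\qquad g_k=\nabla f(p_k),\qquad d_k=-\frac{B_kg_k}{\|B_kg_k\|}, \tag{2}$$

$$B_k=B_{k-1}-\frac{B_{k-1}yy^\top B_{k-1}}{y^\top B_{k-1}y}+\frac{ss^\top}{|s^\top y|},\qquad s=p_k-p_{k-1},\quad y=g_k-g_{k-1}, \tag{3}$$

$$x_{k+1}=x_k+\omega_kd_k,\qquad \omega_k\in\arg\min_{0\le\omega\le\bar\omega}\{f(x_k+\omega d_k)+\tau_k\omega^2\}. \tag{4}$$

Here $B_0$ is symmetric positive definite, $d_k=0$ if $g_k=0$, and $B_k=B_{k-1}$ if $s^\top y=0$.

There are three departures from the classical method. Gradients and secant pairs are taken at the perturbed points, which we call *probes*. The product $s^\top y$ enters through its absolute value. The optimal step carries a penalty $\tau_k\to0$. The last two changes are unnecessary for strongly convex $f$. The matrix is never reset or truncated, no bundle is stored, and probes need never be accepted as iterates.

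Suppose that the initial level set is compact and that $\bar\omega$ is at least its diameter. Our results are as follows.

- If $f$ is *curved* (Assumption A), then $f(x_k)\to l^*$ almost surely for $\tau_k\asymp k^{-1/2}$ and every bounded sequence $\xi_k\ge k^{-\beta}$, where $\beta>0$ is small (Theorem 1). The vector $Z_k$ may be uniform on a ball, and the logarithmic schedule works for every $a>0$. Curved functions include all finite max–min combinations of strongly convex functions and coercive analytic functions.
- If $f$ is piecewise $C^2$ and nondegenerate (Assumption B), then $\xi_k\asymp k^{-\beta}$ works for every $0<\beta<1/2$, in any dimension, with slowly decreasing $\tau_k$. The probability of missing a given accuracy decays exponentially in $k$ (Theorem 2).
- Both conclusions fail for every rule that keeps the condition number of $B_k$ below a given constant (Theorem 3).

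It is classical that a global search along *freely drawn* random directions finds global minima; see Solis and Wets (1981) and, for a recent related method, Goodridge *et al.* (2021). In (2), however, the direction is dictated by the whole history, through a matrix that may be arbitrarily ill conditioned.

The existing theory of such matrices concerns convex problems or stationary points. Powell (1971) proved convergence of DFP with exact line searches for smooth uniformly convex functions. For failures of classical quasi-Newton methods on smooth functions, see Mascarenhas (2004) and Liu *et al.* (2026). The study of nonsmooth BFGS, stimulated by Lewis and Overton (2013), has produced convergence theorems for special convex classes (Guo and Lewis, 2018a; Xie, 2026), counterexamples (Xie, 2026), and criticality under assumptions on the spectra of the matrices (Gebken, 2025). Stationarity for general objectives is obtained by adding aggregation or gradient sampling (Vlček and Lukšan, 2001; Curtis *et al.*, 2017). We know of no earlier result in which a secant update yields global optimality on nonconvex functions.

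Several ingredients are borrowed. Gradients at random nearby points are used by Burke *et al.* (2005), and sampled secant pairs by Berahas *et al.* (2019). Lemma 2 adapts the sampling of a failed search segment used by Zhang *et al.* (2020) and Davis *et al.* (2022). Guo and Lewis (2018b) follow the determinant of a BFGS matrix while the iterate stands still, and we use a regularized determinant in a similar way.

## 2. Notation and Assumptions

We take $n\ge2$. The Euclidean and operator norms are denoted by $\|\cdot\|$, closed balls by $\mathbb B(x,r)$, and Lebesgue measure by $\operatorname{meas}$. Throughout, $f$ is locally Lipschitz,

$$S=\{x: f(x)\le f(x_0)\}\ \text{ is compact},\qquad \max\{1,\operatorname{diam}S\}\le\bar\omega<\infty .$$

Let $K$ be a closed ball containing all points within distance 2 of $S$. Let $L\ge1$ be a Lipschitz constant of $f$ on a neighbourhood of $K$. We put $\nabla f=0$ on the null set where $f$ is not differentiable.

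The $Z_k$ are independent and have a common density that is at least $c_Z>0$ on $\mathbb B(0,1)$. Thus $f$ is almost surely differentiable at every probe. The numbers $\xi_k>0$ and $\tau_k\in(0,1]$ are deterministic, and $\tau_k$ is nonincreasing.

Of the rule (4) we use only that $x_{k+1}$ is a measurable function of $Z_0,\dots,Z_k$ and that

$$f(x_{k+1})\le f(x_k+\omega d_k)+\tau_k\omega^2\qquad(0\le\omega\le\bar\omega), \tag{5}$$

$$f(x_{k+1})+\tau_k\|x_{k+1}-x_k\|^2\le f(x_k). \tag{6}$$

Other trial points, such as $p_k$, may therefore compete in (4) under the same penalty.

Theorem 1 uses the first of the following assumptions, and Theorem 2 the second.

**Assumption A** ($f$ is *curved of order $q$*, for an integer $q\ge1$). There is $t_0>0$ such that

$$\operatorname{meas}\{z\in K:|\varphi(z)|\le t^q\}\le t\qquad(0<t\le t_0)$$

for all functions of the form

$$\varphi(z)=e^\top(\nabla f(z)-g)\quad\text{or}\quad\varphi(z)=(z-p)^\top(\nabla f(z)-g), \tag{7}$$

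where $\|e\|=1$, $p\in K$ and $\|g\|\le L$.

We call $f$ a *selection* of $f_1,\dots,f_M$ if $f(z)\in\{f_1(z),\dots,f_M(z)\}$ for all $z$. The index $i$ is *active* at $z$ if $f_i(z)=f(z)$.

**Assumption B.** The function $f$ is a selection of finitely many $C^2$ functions. If $i$ is active at $x\in S$, then $\nabla^2f_i(x)$ is nonsingular, and either $\nabla f_i(x)\ne0$ or $i$ is the only active index at $x$.

Some nonflatness is needed, because small bounded perturbations cannot start the method on a plateau. Assumption A is easy to check.

**Proposition 1.** *Let $f$ be a selection of $f_1,\dots,f_M$. Suppose that each $f_i$ is either strongly convex, or real analytic on $E$ with $e^\top\nabla f_i$ nonconstant for every $e\ne0$. Then $f$ is curved of some order. If all $f_i$ are strongly convex, we may take $q=3$.*

*Proof.* We have $\nabla f=\nabla f_i$ almost everywhere on $\{f=f_i\}$. It therefore suffices to prove a uniform bound $\operatorname{meas}\{z\in K:|\varphi|\le t\}\le Ct^\alpha$ for small $t$, with $f_i$ in place of $f$ in (7), and to take $q>1/\alpha$.

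Let $f_i$ be strongly convex with modulus $\mu$. Along a line with unit direction $v$, the function $\psi(r)=v^\top(\nabla f_i(p+rv)-g)$ increases at rate at least $\mu$ on the points of differentiability. Hence $|\psi|\le t$ on a set of such points of length at most $2t/\mu$. Moreover, $|r\psi(r)|\le t$ implies $|r|\le\sqrt t$ or $|\psi(r)|\le\sqrt t$. Integration in Cartesian and in polar coordinates gives $\alpha=1/2$.

Let $f_i$ be analytic. No function (7) vanishes identically: for the second kind this would make $f_i$ affine. So at each point some directional derivative $\partial_v^j\varphi$, $j\ge0$, is nonzero. It stays bounded away from zero for nearby points and parameters. Finitely many such neighbourhoods cover the compact set of points and parameters. Where $j=0$, the sublevel set is empty for small $t$. Where $j\ge1$, we apply on lines parallel to $v$ the following estimate (Carbery *et al.*, 1999): if $|\psi^{(j)}|\ge c>0$ on an interval, then $|\psi|\le t$ on a subset of length at most $C_j(t/c)^{1/j}$. ■

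## 3. Probes and the Variable Metric

This section is deterministic. A *state* is a pair $(p,B)$ with $B$ symmetric positive definite. It has a gradient $g=\nabla f(p)$ and a direction $d$ as in (2). Since $\|Bg\|^2\le\|B\|\,g^\top Bg$,

$$-g^\top d\ge\big(g^\top Bg/\|B\|\big)^{1/2}. \tag{8}$$

We also write

$$b=\big(\|B\|\,g^\top Bg\big)^{1/2}.$$

*Probing* a point $z$ produces the state $(z,B_+)$ given by (3), with $s=z-p$, $g_+=\nabla f(z)$, $y=g_+-g$ and new direction $d_+$. The directions thus depend on the probes alone.

**Lemma 1.** *Let $s^\top y\ne0$. Then $B_+$ is positive definite, $\|B_+\|\le\|B\|+\|s\|^2/|s^\top y|$, and the following hold.*

*(a) If $w'-w\in\mathbb Ry$, then $w'^\top B_+w'\le w^\top Bw+(s^\top w')^2/|s^\top y|$.*

*(b) Suppose that $n$ consecutive updates satisfy $\|s_j\|^2/|s_j^\top y_j|\le A$, and that the vectors $y_j/\|y_j\|$ have a determinant of modulus $D>0$. Then the last matrix has norm at most $n^3A/D^2$, whatever the first one was.*

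*(c) If $\|s\|^2/|s^\top y|\le\eta$, then*

$$\det(I+B_+/\eta)\le\frac{2\eta\|y\|^2}{y^\top By}\,\det(I+B/\eta).$$

*(d) If $s^\top g_+\neq0$, then*

$$\Big\|d_++\operatorname{sign}(s^\top g_+)\frac s{\|s\|}\Big\|\le\frac{2\|y\|\,b}{|s^\top g_+|}.$$

*Proof.* Write $B_+=\hat B+ss^\top/|s^\top y|$. By the Cauchy–Schwarz inequality, $0\preceq\hat B\preceq B$ and $\ker\hat B=\mathbb Ry$. This gives the first assertions and (a).

For (b), write a unit vector as $w=\sum_j\alpha_jy_j/\|y_j\|$. Cramer's rule gives $|\alpha_j|\le1/D$. The partial sums $w_0=0,\dots,w_n=w$ therefore have norm at most $n/D$. Apply (a) to $w_{j-1}$ and $w_j$ at the $j$th update, and add the $n$ inequalities.

For (c), the rank-one determinant formula gives

$$\frac{\det(\eta I+\hat B)}{\det(\eta I+B)}=\frac{\eta\,y^\top B(\eta I+B)^{-1}y}{y^\top By}\le\frac{\eta\|y\|^2}{y^\top By}.$$

Adding $ss^\top/|s^\top y|$, whose norm is at most $\eta$, at most doubles the determinant of $\eta I+\hat B$.

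For (d), we have $B_+g_+=\hat Bg+s\,(s^\top g_+)/|s^\top y|$. The first term has norm at most $b$, and the second has norm at least $|s^\top g_+|/\|y\|$. Now use $\big\|w'/\|w'\|-w/\|w\|\big\|\le2\|w'-w\|/\|w\|$. ■

These facts indicate the plan. By (b), suitable probes bound the matrix regardless of its history. By (c), failed line searches then make $b$ small. By (d), the next direction copies the next displacement of the probe, up to sign.

We shall integrate along rays from $p$. For almost every unit vector $v$, the function $f$ is differentiable at almost every point of the ray $p+\mathbb R_+v$. We use only such $v$, and put $\psi_v(t)=v^\top\nabla f(p+tv)$. A spherical cap of radius $\theta\le1$ has area at least $c_n\theta^{n-1}$. If a Borel set $W$ meets the ray in length at least $\ell$ for all $v$ in a set of area $A$, then

$$\operatorname{meas}W\ge A\,\ell^n/n. \tag{9}$$

**Lemma 2.** *Let $x\in S$ and $\sigma,r\in(0,1]$. Let $(p,B)$ be a state with $-g^\top d\ge\sigma$ and $\|p-x\|\le\sigma r/(32L)$. Then either*

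$$f(x+rd)\le f(x)-\sigma r/16, \tag{10}$$

*or there is a set of probes in $\mathbb B(p,r)$, of measure at least $c(n,L)\,\sigma^{2n}r^n$, for which*

$$0<\frac{\|s\|^2}{s^\top y}\le\frac{2r}\sigma,\qquad y^\top By\ge\frac14\,g^\top Bg. \tag{11}$$

*Proof.* Suppose that (10) fails, and let $\|v-d\|\le\sigma/(16L)$. Then

$$f(p+rv)-f(p)\ge f(x+rd)-f(x)-2L\|p-x\|-Lr\|v-d\|\ge-\tfrac3{16}\sigma r.$$

Hence $\int_0^r(\psi_v+\sigma/4)\,dt\ge\sigma r/16$. The integrand is at most $2L$, so $\psi_v\ge-\sigma/4$ on a subset of $(0,r]$ of length at least $\sigma r/(32L)$. By (9), the corresponding probes $p+tv$ fill a set of the stated measure.

For these probes, both $v^\top y$ and $d^\top y$ are at least $-g^\top d-\sigma/4-\sigma/16\ge-g^\top d/2$. The bound on $v^\top y$ gives the first part of (11). The bound on $d^\top y$ gives $|y^\top Bg|\ge g^\top Bg/2$, and the Cauchy–Schwarz inequality gives the second part. ■

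Fix a global minimizer $x^*$. For $x\in S$ with $f(x)>l^*$, put $u=(x^*-x)/\|x^*-x\|$. Suppose that

$$0<\theta\le1/\bar\omega,\qquad f(x)-l^*\ge4L\bar\omega\theta. \tag{12}$$

Then, for $\omega=\|x^*-x\|\le\bar\omega$,

$$\|d-u\|\le2\theta\ \Longrightarrow\ f(x+\omega d)\le l^*+2L\bar\omega\theta\le f(x)-2L\bar\omega\theta. \tag{13}$$

The next lemma shows that either sign in Lemma 1(d) is useful.

**Lemma 3.** *Assume (12), and let $0<\kappa\le\theta$ and $0<r\le1$. Let a state and a unit vector $v$ satisfy*

$$\|p-x\|\le\frac{\kappa r}L,\qquad b\le\frac{\kappa^3r}{8L^3},\qquad\|v+u\|\le\theta,\qquad\int_0^r|\psi_v|\,dt\ge8\kappa r.$$

*Then there is a set of $t\in(0,r]$, of length at least $\kappa r/(2L)$, for which probing $p+tv$ gives either $s^\top y=0$ or*

$$f(x+\omega d_+)\le f(x)-\kappa\max\{r,\omega\}\quad\text{for some }\omega\in[0,\bar\omega]. \tag{14}$$

*Proof.* Suppose first that $\int_0^r\psi_v^+\ge2\kappa r$. Then $\psi_v\ge\kappa$ on a set of length at least $\kappa r/L$. Discard the points $t<\kappa r/(2L)$. On the rest, $s^\top g_+=t\psi_v(t)\ge\kappa^2r/(2L)$. If $s^\top y\neq0$, Lemma 1(d) gives

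$$\|d_++v\|\le\frac{8L^2b}{\kappa^2r}\le\frac\kappa L .$$

Thus $\|d_+-u\|\le2\theta$, and (13) implies (14).

Otherwise $\int_0^r\psi_v^-\ge6\kappa r$ and $f(p+rv)\le f(p)-4\kappa r$. The same argument applied to $-\psi_v$ gives $\|d_+-v\|\le\kappa/L$. Therefore

$$f(x+rd_+)\le f(x)-4\kappa r+2L\|p-x\|+\kappa r\le f(x)-\kappa r.\qquad■$$

## 4. Random Perturbation of the DFP Method

### 4.1. From Sets of Probes to Probabilities

Call a direction $d$ *$(\delta,\tau)$-good at $x$* if there is $\omega\in[0,\bar\omega]$ such that

$$f(x'+\omega d)+\tau\omega^2\le f(x')-\delta^2\quad\text{for all }x'\in\mathbb B(x,\delta).$$

This property persists when $\delta$ and $\tau$ are decreased. For $x\in S$ and $\delta\le1$, it follows from

$$f(x+\omega d)\le f(x)-3L\delta-\tau\omega^2. \tag{15}$$

Put $m=3n+1$. Given $x$ and an initial state, consider the sequences $(z_1,\dots,z_m)\in\mathbb B(x,h)^m$ whose successive probing produces at least one $(\delta,\tau)$-good direction at $x$. They form a Borel set. Let $V(\varepsilon,h,\delta,\tau)$ be the infimum of its measure over all initial states and all $x\in S$ with $f(x)\ge l^*+\varepsilon$.

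We shall bound $V$ from below by choosing probes in turn and multiplying the measures of the admissible sets, using Fubini's theorem. Once a good direction has appeared, the remaining probes are free.

**Lemma 4.** *Let $N\ge m$, $0<\delta\le h$ and $\tau_N\le\tau$, and suppose that $2h\le\xi_k\le\bar\xi$ for $N\le k\le2N$. Put*

$$J=\lfloor N/m\rfloor,\qquad\pi=\min\{1,\ (c_Z/\bar\xi^{\,n})^m\,V(\varepsilon,h,\delta,\tau)\}.$$

*If*

$$\frac{m^2(f(x_0)-l^*)}{\tau_{2N}\,\delta^2}\le\frac{J\pi}2, \tag{16}$$

*then $P\big(f(x_{2N})>l^*+\varepsilon\big)\le e^{-J\pi/8}$.*

*Proof.* Call an iteration $k\in[N,2N)$ *productive* if $f(x_k)-f(x_{k+1})\ge\tau_{2N}\delta^2/m^2$. By (6), an unproductive iteration moves the iterate by at most $\delta/m$.

Consider a window of $m$ such indices starting at $k$. Condition on $Z_0,\dots,Z_{k-1}$, and suppose that $x=x_k$ satisfies $f(x)>l^*+\varepsilon$. For $j$ in the window, put $\tilde p_j=p_j$ if $\|x_j-x\|\le\delta$, and $\tilde p_j=x+\xi_jZ_j$ otherwise. Given the past, $\tilde p_j$ has density at least $c_Z/\bar\xi^{\,n}$ on $\mathbb B(x,h)$. So with probability at least $\pi$, probing the points $\tilde p_j$ from the state $(p_{k-1},B_{k-1})$ produces a good direction at $x$.

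On this event the window contains a productive iteration. Otherwise all its iterates would lie in $\mathbb B(x,\delta)$, we would have $\tilde p_j=p_j$ throughout, and the good direction would be used. By (5), it would decrease $f$ by at least $\delta^2$, a contradiction.

Now take $J$ consecutive windows in $[N,2N)$. Count those that contain a productive iteration or start with $f\le l^*+\varepsilon$. This count stochastically dominates a binomial variable with parameters $J$ and $\pi$. If $f(x_{2N})>l^*+\varepsilon$, the count is at most the left side of (16). Chernoff's bound completes the proof. ■

### 4.2. Convergence to a Global Minimum

**Proposition 2.** *Let $f$ be curved of order $q$, and put $\rho=h^{240qn^3}$. For all sufficiently small $h$,*

$$V(h,h,\rho^2,\rho^2)\ge\rho^{8n^2}.$$

*Proof.* Fix an initial state and $x\in S$ with $f(x)\ge l^*+h$. All inequalities below hold for $h$ under a threshold independent of these data. Put

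$$\lambda=h^{6qn^2},\qquad\rho_j=\lambda^{40n-7j}\quad(0\le j\le2n),$$

so that $\rho=\rho_0\le\rho_j\le\lambda^{26}$. By (15), it suffices to produce a direction along which $f$ falls from $f(x)$ by at least $\rho$. Each probe will range over a set of measure at least $\rho^{2n}$. This is enough, since $2nm\le8n^2$.

*Step 1: Bounding the matrix.* We choose the first $n+1$ probes in reverse order. Take any $z_{n+1}\in\mathbb B(x,\rho)$. Write $s_j=z_{j+1}-z_j$, $y_j=\nabla f(z_{j+1})-\nabla f(z_j)$ and $\zeta=h^{q(n+1)}$. For $j=n,\dots,1$, let $e_j$ be a unit vector orthogonal to $y_{j+1},\dots,y_n$, and take $z_j\in\mathbb B(x,h)$ such that

$$|e_j^\top y_j|>\zeta,\qquad|s_j^\top y_j|>\zeta.$$

By Assumption A, this excludes a set of measure at most $2h^{n+1}$, which is less than half of the ball.

Lemma 1(b) applies with $A=4h^2/\zeta$ and $D\ge(\zeta/2L)^n$. Since $(n+1)(2n+1)\le6n^2$, the state at $z_{n+1}$ satisfies

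$$\|p-x\|\le\rho_0,\qquad\|B\|\le4n^3(2L)^{2n}h^2\zeta^{-2n-1}\le1/\lambda.$$

*Step 2: Making $b$ small.* We proceed in rounds of one probe each. Put $\eta=\lambda^{20}$. Suppose that after $j<2n$ rounds

$$\|p-x\|\le\rho_j,\qquad\|B\|\le1/\lambda+j\eta\le2/\lambda.$$

If $g^\top Bg\le\lambda^9$, go to Step 3. Otherwise (8) gives $-g^\top d\ge\lambda^6$, and Lemma 2 applies with $\sigma=\lambda^6$ and $r=\rho_{j+1}/2$. If (10) holds, the decrease is at least $\rho$ and we have finished.

If not, take a probe satisfying (11). These probes fill a set of measure at least $c\lambda^{12n}\rho^n\ge\rho^{2n}$. They lie in $\mathbb B(x,\rho_{j+1})$ and satisfy $\|s\|^2/s^\top y\le\rho_{j+1}/\lambda^6\le\eta$. The displayed bounds therefore hold with $j+1$. Moreover $y^\top By\ge\lambda^9/4$, so by Lemma 1(c) the round multiplies $\det(I+B/\eta)$ by at most $32L^2\lambda^{11}$.

This determinant is always at least 1, and it starts at no more than $(2\lambda^{-21})^n$. After $2n$ rounds it would be at most $C\lambda^n<1$. Hence at most $2n-1$ rounds take place.

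*Step 3: Aiming.* Now $b\le\sqrt2\,\lambda^4$ and $\|p-x\|\le\lambda^{26}$. Put $\theta=h^2$, $r=h/2$ and $\kappa=\lambda$. Then (12) and the first two conditions of Lemma 3 hold.

By Assumption A, the set $\{z\in K:|(z-p)^\top\nabla f(z)|\le h^{3nq}\}$ has measure at most $h^{3n}$. By (9), it covers half of the segment $p+[0,r]v$ only for $v$ in a set of area at most $Ch^{2n}$. The cap $\|v+u\|\le\theta$ has area at least $c_nh^{2n-2}$. So on at least half of this cap

$$\int_0^r|\psi_v|\,dt\ge h^{3nq}r/2\ge8\kappa r.$$

Assumption A also shows that $s^\top y\ne0$ for almost every probe. By Lemma 3 and (9), a set of probes in $\mathbb B(x,h)$ of measure at least $ch^{2n-2}(\lambda h)^n\ge\rho^{2n}$ gives a decrease of at least $\lambda h/2\ge\rho$.

We have used at most $(n+1)+(2n-1)+1=m$ probes. ■

**Theorem 1.** *In the setting of Section 2, let $f$ be curved of order $q$. Let $\tau_k=\tau_0(k+1)^{-1/2}$ and $\beta=1/(7680\,q\,n^5)$. Suppose that $\{\xi_k\}$ is bounded and that $\xi_k\ge k^{-\beta}$ for large $k$. Then there is $c>0$ such that, for all large $k$,*

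$$P\big(f(x_k)>l^*+k^{-\beta}\big)\le\exp(-ck^{3/4}).$$

*In particular, almost surely $f(x_k)\to l^*$ and every cluster point of $\{x_k\}$ is a global minimizer.*

*Proof.* Apply Lemma 4 with $\varepsilon=h=(2N)^{-\beta}/2$, $\delta=\tau=\rho^2$ and $\bar\xi=\sup_k\xi_k$. Here $\rho$ is a constant multiple of $N^{-1/(32n^2)}$, so $\tau_N\le\tau$ for large $N$. Proposition 2 gives $J\pi\ge cN^{3/4}$, while the left side of (16) is $O(N^{1/2+1/32})$.

This proves the bound for $k=2N$ and, by monotonicity of $f(x_k)$, for $k=2N+1$. The Borel–Cantelli lemma gives the last assertion. ■

**Corollary 1.** *Let $f:E\to\mathbb R$ be strongly convex, possibly nonsmooth, and let $\xi_k$ be as in Theorem 1 with $q=3$. Run (2)–(4), in the setting of Section 2, with the classical DFP formula and the unpenalized optimal step. Then $x_k$ converges almost surely to the minimizer.*

*Proof.* Almost surely $s^\top y>0$, so (3) is the classical formula. If $\mu$ is the modulus of convexity, the optimal step satisfies (5) and (6) with $\tau_0=\min\{1,\mu/2\}$. Apply Proposition 1 and Theorem 1. ■

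### 4.3. Piecewise Smooth Functions

Under Assumption B, a fixed proportion of the probe sequences succeeds, however small the perturbation is.

**Proposition 3.** *Under Assumption B, for every $\varepsilon>0$ there is $c\in(0,1]$ such that $V(\varepsilon,h,ch,c)\ge ch^{nm}$ for all sufficiently small $h$.*

*Proof.* By compactness, it suffices to fix $\bar x\in S$ and prove the bound for all $(x,h)$ close enough to $(\bar x,0)$, with $x\in S$ and $f(x)\ge l^*+\varepsilon$. Put $\theta=\min\{1,\varepsilon/(4L)\}/\bar\omega$, so that (12) holds.

Only indices active at $\bar x$ are active nearby. For these, write $a_i=\nabla f_i(\bar x)$ and $H_i=\nabla^2f_i(\bar x)$. Almost every $z$ near $\bar x$ satisfies $\nabla f(z)=\nabla f_i(z)$ for one of them, and we call the least such $i$ the *type* of $z$.

Choose $\kappa\in(0,\theta]$ so small that, on at least half of every spherical cap of radius $\theta$,

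$$|v^\top H_iv|\ge\kappa\ \text{ for all }i,\qquad|v^\top a_i|\ge9\kappa\ \text{ whenever }a_i\ne0. \tag{17}$$

This is possible because the area of the excluded set tends to zero with $\kappa$.

In this proof $\rho=\gamma h$, where the small constant $\gamma$ is fixed in Step 3 or Step 4. The constants in the estimates of states do not depend on $\gamma$, $x$, $h$ or the initial state. The neighbourhood of $(\bar x,0)$ is chosen last.

*Step 1: Regular probes.* Let $W\subset\mathbb B(x,R)$, with $R\le h$, consist of points of one type $i$ and have measure at least $\alpha R^n$. Let $p\in W$, let $F$ be a proper subspace, and let $e\perp F$ be a unit vector. For some $c>0$ depending only on $\alpha$ and $H_i$, the probes in at least half of $W$ satisfy

$$|s^\top H_is|\ge cR^2,\qquad|e^\top H_is|\ge cR,\qquad|s^\top g|\ge cR\|g\|.$$

Indeed, after scaling by $R$, we remove from $\mathbb B(0,2)$ at most two thin slabs and a small neighbourhood of a null set. Call these probes *regular for $F$*.

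Since $y=H_is+o(\|s\|)$ as $(x,h)\to(\bar x,0)$, regular probes satisfy, with new constants,

$$\|s\|^2/|s^\top y|\le C,\qquad\operatorname{dist}(y,F)\ge c\|y\|. \tag{18}$$

We also have $|s^\top y|\le CR^2$ and $|s^\top g_+|\ge cR\|g_+\|-CR^2$. As $B_+\succeq ss^\top/|s^\top y|$, it follows, again with new constants, that

$$\|g_+\|\ge CR\ \Longrightarrow\ g_+^\top B_+g_+\ge c\|g_+\|^2. \tag{19}$$

*Step 2: Bounding the matrix.* Some type occupies a fraction at least $1/M$ of $\mathbb B(x,\rho)$. Take $n+1$ probes of this type in that ball, each after the first being regular for the span of the preceding gradient differences in this group. By (18), (19) and Lemma 1(b), we reach a state with

$$\|p-x\|\le\rho,\qquad\|B\|\le C,\qquad g^\top Bg\ge c\|g\|^2\ \text{ if }\ \|g\|\ge C\rho. \tag{20}$$

*Step 3: The case where some $a_i$ vanishes.* Then $f=f_i$ near $\bar x$. Let $C'$ be a large constant, and suppose that $\|g\|\ge C'\rho$. By (8) and (20), $-g^\top d\ge cC'\rho$. On $\mathbb B(x,2\rho)$ the gradient differs from $g$ by at most $C\rho$. If $C'$ is large enough, we get $f(x'+\rho d)\le f(x')-2\rho^2$ for all $x'\in\mathbb B(x,\rho)$. So $d$ is $(\rho,1)$-good.

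Suppose instead that $\|g\|<C'\rho$, so that $b\le C\rho$. Take $v$ satisfying (17) and $\|v-u\|\le\theta$, and probe with

$$s=-\operatorname{sign}(v^\top H_iv)\,tv,\qquad h/4\le t\le h/2.$$

These probes fill a set of measure at least $ch^n$. We have

$$s^\top y=t^2\big(v^\top H_iv+o(1)\big)\ne0,\qquad s^\top g_+=s^\top y+O(\gamma h^2).$$

For small $\gamma$, the number $s^\top g_+$ has the sign of $v^\top H_iv$ and modulus at least $\kappa h^2/32$. Since $\|y\|\le Ch$, Lemma 1(d) gives $\|d_+-v\|\le C\gamma/\kappa$. Fix $\gamma$ so that this is at most $\theta$. Then (13) and (15) show that $d_+$ is $(ch,c)$-good for a small constant $c$.

*Step 4: The case where no $a_i$ vanishes.* Now the gradients at points having a type are bounded away from zero. Say that a state is at *stage $j$*, with constant $C_j\ge1$, if

$$\|p-x\|\le C_j\rho,\qquad\|B\|\le C_j,\qquad g^\top Bg\ge1/C_j,$$

and $w^\top Bw\le C_j\rho\|w\|^2$ on some subspace $F$ of dimension $j$. By (20), we start at stage 0.

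At stage $j<n$, apply Lemma 2 with $\sigma=1/C_j$ and $r=32LC_j^2\rho$. If (10) holds, stop. Otherwise the probes satisfying (11) contain a set $W$ of one type and of measure at least $c\rho^n$. Probe any point of $W$.

Then $\|y\|\le2L$, and splitting $y$ along $F$ and $F^\perp$ gives

$$(4C_j)^{-1/2}\le(y^\top By)^{1/2}\le2L(C_j\rho)^{1/2}+C_j^{1/2}\operatorname{dist}(y,F).$$

Hence $\operatorname{dist}(y,F)\ge c$. So $F'=F+\mathbb Ry$ has dimension $j+1$, and $\|w\|\le C\|w+ty\|$ for all $w\in F$ and $t\in\mathbb R$. By Lemma 1 and (11), the new matrix has norm at most $C$ and satisfies

$$w^\top B_+w\le C\rho\|w\|^2\qquad(w\in F'). \tag{21}$$

If $j+1<n$, take a second probe in $W$, regular for $F'$. Using its pair $(s,y)$, map $w\in F'$ to

$$w'=w-\frac{s^\top w}{s^\top y}\,y .$$

Then $s^\top w'=0$, and (18) gives $\|w\|\le C\|w'\|$. The image of $F'$ therefore has dimension $j+1$. By Lemma 1(a), the next matrix satisfies a bound of the form (21) on this image. Together with (18) and (19), this puts the new state at stage $j+1$.

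If $j+1=n$, then (21) says that the new matrix has norm at most $C\rho$. The new state thus has $b\le C\gamma h$ and $\|p-x\|\le C\gamma h$. Fix $\gamma$ so small that all the radii used so far are at most $h/2$ and that the first two conditions of Lemma 3 hold with $r=h/2$.

Let $v$ satisfy (17) and $\|v+u\|\le\theta$. For almost every such $v$, we have $|\psi_v|\ge8\kappa$ almost everywhere on $[0,r]$. Each function $t\mapsto v^\top(\nabla f_i(p+tv)-g)$ is strictly monotone by (17), so $s^\top y\ne0$ for almost every $t$. By Lemma 3 and (9), the inequality (14) holds on a set of probes of measure at least $ch^n$.

In both (10) and (14), the decrease is at least a constant times $\max\{h,\omega\}$, where $\omega$ is the step. By (15), the direction is $(ch,c)$-good for small $c$.

In all cases we have used at most $(n+1)+(2n-1)+1=m$ probes. Each ranged over a subset of $\mathbb B(x,h)$ of measure at least a constant times $h^n$. ■

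**Theorem 2.** *In the setting of Section 2, let $f$ satisfy Assumption B. Suppose that $\xi_k$ and $\tau_k$ decrease to zero, that $\inf_k\xi_{2k}/\xi_k>0$, and that $k\tau_k\xi_k^2\to\infty$. Then for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $k$,*

$$P\big(f(x_k)>l^*+\varepsilon\big)\le e^{-c_\varepsilon k}.$$

*In particular, $f(x_k)\to l^*$ almost surely.*

*Proof.* Take $c$ from Proposition 3. Apply Lemma 4 with $h=\xi_{2N}/2$, $\bar\xi=\xi_N$, $\delta=ch$ and $\tau=c$. Then $\pi$ is bounded away from zero, while the left side of (16) is $o(N)$. Conclude as in Theorem 1. ■

For example, $\xi_k=(k+1)^{-\beta}$ and $\tau_k=1/\ln(k+3)$ are admissible whenever $0<\beta<1/2$.

### 4.4. Failure of Well-Conditioned Metrics

Both proofs let $B_k$ become nearly singular. A fixed bound on its condition number would destroy the results.

**Theorem 3.** *For every $\Lambda\ge1$ there are a coercive function $f$ on $\mathbb R^2$ and a nonempty open set of starting points for which Assumptions A and B hold, with the following property. Replace (3) by any rule producing symmetric positive definite matrices of condition number at most $\Lambda$. Let $x_{k+1}$ be $p_k$ or a point of the ray $x_k+\mathbb R_+d_k$, with $f(x_{k+1})\le f(x_k)$. Then, almost surely on the event $\sup_k\xi_k\|Z_k\|\le1/4$, we have $f(x_k)\ge l^*+1$ for all $k$.*

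*Proof.* Put $R=10\sqrt\Lambda$ and

$$f_0(z)=|z_1|+R|z_2|+\|z\|^2,\qquad f(z)=\min\{f_0(z),\ \|z-(R,0)\|^2-1\}.$$

Then $l^*=-1$. Start in the set $\{f_0<1/4\}$. The level set $S$ consists of a part $S_0\subset\mathbb B(0,1/4)$, on which $f\ge0$, and a part $S_1\subset\mathbb B((R,0),3/2)$.

The function $f$ is a selection of five strongly convex quadratics. The only critical point of a piece that lies in $S$ is $(R,0)$, where just one piece is active. So both assumptions hold.

Let $x_k\in S_0$ and $\xi_k\|Z_k\|\le1/4$. Then $\|p_k\|\le1/2$, so $p_k\notin S_1$ and $f=f_0$ near $p_k$. Almost surely $g=g_k$ has a first component of modulus at most 2, and $\|g\|\ge R$. Let $\nu$ be the modulus of the second component of $d_k$. By (8),

$$\frac{10}R=\Lambda^{-1/2}\le\frac{-g^\top d_k}{\|g\|}\le\frac2R+\nu .$$

Reaching $S_1$ requires a step of length at least $R-2\ge0.8R$. Since $\nu\ge8/R$, such a step makes the second coordinate exceed 6 in modulus. The ray therefore misses $S_1$, and $x_{k+1}\in S_0$. ■

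The event in Theorem 3 is certain when $Z_k$ is uniform on the unit disc and $\xi_k\le1/4$. For standard Gaussian $Z_k$ and $\xi_k^2=a/\ln(k+2)$, we have $P(\xi_k\|Z_k\|>1/4)=(k+2)^{-1/(32a)}$. The event then has positive probability for $a<1/32$. In both situations the DFP iteration converges almost surely on the same function, provided that the schedules satisfy Theorem 1 or Theorem 2.

## 5. Examples

We report no computations. The first three examples are test problems of El Mouatasim *et al.* (2006), for which we check the assumptions.

**Example 1** (Crescent). This is the maximum of two quadratics with Hessians $2I$ and $-2I$. Each piece is inactive at its own critical point, $(0,1/2)$ and $(0,3/2)$ respectively. Assumptions A and B both hold.

**Example 2** (Mifflin 2). This is the maximum of $-z_1+\alpha(\|z\|^2-1)$ over $\alpha\in\{0.25,\,3.75\}$. Again each piece is inactive at its critical point. Theorems 1 and 2 and Corollary 1 apply.

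**Example 3** (Gill). This is the maximum of three polynomials in ten variables. The first and third are coercive, and so satisfy the condition of Proposition 1. The second is a sum of squares. If its derivative in a direction $e$ were constant, each squared polynomial would be constant along $e$. Their quadratic terms would give $\sum_je_jt^{j-1}=0$ at 29 distinct values of $t$, and hence $e=0$. Assumption A holds.

**Example 4.** Let $f(z)=\Phi(z)+w^\top z+\mu\|z\|^2$, where $\mu>0$ and $\Phi$ is a continuous selection of finitely many distinct affine functions. Such a function can have any finite number of nonglobal local minima. It is curved of order 3 for every $w$. It satisfies Assumption B for almost every $w$, since the critical point of one piece then avoids the hyperplanes on which that piece equals another.

## 6. Concluding Remarks and Future Work

With a global line search, and under Assumption A or B, the perturbation in the DFP iteration (2)–(4) need not be able to leave a basin. It is enough that it enters the secant pairs, from which the update builds the direction of escape.

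The results have clear limits. The line search is a global one-dimensional minimization. The exponent in Theorem 1 is very small, and the constants in Theorem 2 depend on the dimension, so neither theorem establishes practical efficiency. Functions with affine pieces, such as Wolfe's test function, are not covered. Nothing is claimed for the unperturbed method.

We do not know whether arbitrarily fast cooling is possible, or whether the penalty $\tau_k$ can be dropped for nonconvex $f$. The case of BFGS also remains open here. Our proofs use the fact that DFP adds a rank-one term to a matrix dominated by the previous one, and the BFGS formula does not give the corresponding bound.

## References

Berahas A.S., Jahani M., Richtárik P. and Takáč M. (2019): *Quasi-Newton methods for machine learning: Forget the past, just sample*. — arXiv:1901.09997.

Burke J.V., Lewis A.S. and Overton M.L. (2005): *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*. — SIAM J. Optim., Vol. 15, No. 3, pp. 751–779.

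Carbery A., Christ M. and Wright J. (1999): *Multidimensional van der Corput and sublevel set estimates*. — J. Amer. Math. Soc., Vol. 12, No. 4, pp. 981–1015.

Curtis F.E., Robinson D.P. and Zhou B. (2017): *A self-correcting variable-metric algorithm framework for nonsmooth optimization*. — arXiv:1708.02552.

Davis D., Drusvyatskiy D., Lee Y.T., Padmanabhan S. and Ye G. (2022): *A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions*. — Adv. Neural Inf. Process. Syst., Vol. 35.

El Mouatasim A., Ellaia R. and Souza de Cursi J.E. (2006): *Random perturbation of the variable metric method for unconstrained nonsmooth nonconvex optimization*. — Int. J. Appl. Math. Comput. Sci., Vol. 16, No. 4, pp. 463–474.

Fletcher R. and Powell M.J.D. (1963): *A rapidly convergent descent method for minimization*. — Comput. J., Vol. 6, No. 2, pp. 163–168.

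Gebken B. (2025): *Technical results on the convergence of quasi-Newton methods for nonsmooth optimization*. — arXiv:2511.03296.

Goodridge M., Moriarty J., Vogrinc J. and Zocca A. (2021): *Hopping between distant basins*. — arXiv:2108.05229.

Guo J. and Lewis A.S. (2018a): *Nonsmooth variants of Powell's BFGS convergence theorem*. — SIAM J. Optim., Vol. 28, No. 2, pp. 1301–1311.

Guo J. and Lewis A.S. (2018b): *Rescaling nonsmooth optimization using BFGS and Shor updates*. — arXiv:1802.06453.

Lewis A.S. and Overton M.L. (2013): *Nonsmooth optimization via quasi-Newton methods*. — Math. Program., Vol. 141, pp. 135–163.

Liu B., Wang Z., Wen Z., Zhang L. and Yuan Y. (2026): *On the nonconvergence of the DFP method*. — arXiv:2608.21708.

Mascarenhas W.F. (2004): *The BFGS method with exact line searches fails for non-convex objective functions*. — Math. Program., Vol. 99, pp. 49–61.

Pogu M. and Souza de Cursi J.E. (1994): *Global optimization by random perturbation of the gradient method with a fixed parameter*. — J. Glob. Optim., Vol. 5, No. 2, pp. 159–180.

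Powell M.J.D. (1971): *On the convergence of the variable metric algorithm*. — J. Inst. Math. Appl., Vol. 7, pp. 21–36.

Solis F.J. and Wets R.J.-B. (1981): *Minimization by random search techniques*. — Math. Oper. Res., Vol. 6, No. 1, pp. 19–30.

Vlček J. and Lukšan L. (2001): *Globally convergent variable metric method for nonconvex nondifferentiable unconstrained minimization*. — J. Optim. Theory Applic., Vol. 111, No. 2, pp. 407–430.

Xie Y. (2026): *BFGS on convex nonsmooth functions: Convergence and failure*. — arXiv:2611.39599.

Zhang J., Lin H., Jegelka S., Sra S. and Jadbabaie A. (2020): *Complexity of finding stationary points of nonconvex nonsmooth functions*. — Proc. 37th Int. Conf. Machine Learning, PMLR, Vol. 119.
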